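# Incrementality Prediction Without Covering Numbers: A Denoising Proof of the Error Bound for Independent Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Ascarza, and Israeli (2025) bound the error of a treatment effect model, fitted to many pooled experiments, by the Gaussian complexities of its representation class and its prediction class. Their proof calls on the contraction principle, Dudley's entropy integral, and Sudakov minoration. We give a short proof that uses none of these and no covering numbers. Two nearest-point steps recover a composite model from a noisy copy, and Jensen's inequality shows that a class recoverable in this way cannot fit random signs. The only non-elementary result we quote is McDiarmid's inequality.

We obtain the full bound, with explicit constants, under the conditions used by the original proof: unbiased scores, a correctly specified model, Lipschitz predictors, bounded squared loss, and independent observations. Independence is implicit in the original, and a counterexample shows that it cannot simply be dropped. When only the experiments are independent, the same proof gives a corrected bound.

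**Keywords:** Treatment Effect Prediction, Representation Learning, Gaussian Complexity, Chain Rule, Denoising

## 1 Introduction

A firm that has tested many promotions can pool those tests to predict how a given customer will respond to a given offer. Huang et al. (2025) do so in two stages. They turn each observation into a doubly robust (DR) score, and then regress the scores on offer and customer attributes. The regression model is a composition $f\circ\mathbf h$ of a representation $\mathbf h\in\mathcal H$ and a predictor $f\in\mathcal F$.

Their main guarantee is announced in their Section 3.3 and stated as Theorem App-1. For $K$ experiments with $N$ observations each, it asserts that with probability at least $1-\delta$,

$$
\mathrm{Error}(\widehat f,\widehat{\mathbf h})\le \frac{C_1}{(KN)^2}+\log(KN)\left[C_2\,\mathfrak G(\mathcal H)+C_3\,\overline{\mathfrak G}(\mathcal F)\right]+C_4\sqrt{\frac{\log(2/\delta)}{KN}}, \tag{1}
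$$

where $\mathfrak G$ and $\overline{\mathfrak G}$ are the average and worst-case Gaussian complexities.

The difficulty lies in separating the contributions of $\mathcal H$ and $\mathcal F$. The existing proof converts Gaussian complexities into covering numbers, combines the covers, and converts back. Each conversion rests on a substantial theorem.

We replace the covering number by the mean squared error of recovering a point of the class from a copy corrupted by Gaussian noise. Expanding a square bounds this error by the Gaussian complexity (Lemma 1). For a composite model, one recovers the representation first and the prediction second, and the errors add (Lemma 2). A telescoping sum then bounds the ability of the class to fit random signs (Lemma 3). Table 1 compares the two proofs.

**Table 1: Ingredients of the Two Proofs**

| Task | Existing proof | This proof |
|---|---|---|
| Reduce to random signs | Symmetrization and McDiarmid's inequality | The same |
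| Remove the loss function | Contraction principle | Not needed |
| Replace signs by Gaussians | Rademacher–Gaussian comparison | Not needed |
| Use the Gaussian complexities | Sudakov minoration, twice | Expanding a square |
| Handle the composition | Two-level cover | Two nearest-point steps |
| Sum over scales | Dudley's entropy integral | A telescoping sum and Jensen's inequality |

Our main contribution is this simplification. The argument still runs over several scales, which is where the logarithm comes from, but all three lemmas are proved from first principles. As a by-product, we clarify the sampling assumption behind (1). The original proof applies a concentration bound for $KN$ independent observations, and we prove (1) in full in that setting. If each experiment instead shares one random design and the error is averaged over new designs, then (1) can fail. Our theorem supplies a valid replacement when the experiments are independent.

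Section 2 discusses earlier work, Section 3 gives the model and the results, and Section 4 concludes. The proof of the main theorem is in Appendix B.

## 2 Related Literature

This paper draws on three lines of research.

First, it concerns the complexity of composite classes. Maurer (2014) proves a chain rule for Gaussian averages using the majorizing measure theorem, and Chu and Raginsky (2023) give a counterpart for Bernoulli processes. Those bounds involve a different functional of the outer class. The closest work is Theorem 7 of Tripuraneni et al. (2020), which Huang et al. (2025) adapt to DR scores (Kennedy 2023) and a shared predictor. That argument is the simplest earlier proof of (1) known to us. Our order of operations, representation first and predictor second, is borrowed from its two-level cover.

Second, the paper builds on the link between Gaussian width and estimation in Gaussian noise. Lemma 1 is the classical basic inequality for least squares; Chatterjee (2014) gives a much finer analysis. Pathak and Zhivotovskiy (2026) and Zadik (2026) express the width as a least squares risk integrated over noise levels. Khribch and Chérief-Abdellatif (2026) bound sub-Gaussian suprema by an integrated Bayes risk, using posterior means, a Brownian coupling, and an information–estimation inequality. Lemma 3 is a cruder relative of their result, and we claim no novelty for the principle behind it. Accepting the logarithm already present in (1) lets us avoid that machinery. To our knowledge, the use of two-step denoising to prove the chain rule is new.

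Third, the proof of Lemma 3 uses known devices from information theory. Its Jensen step is the Donsker–Varadhan argument, as applied by Russo and Zou (2020) and Xu and Raginsky (2017). Telescoping along noisy copies follows the chaining methods of Asadi et al. (2018) and Zhou et al. (2022). Centering each copy at the preceding estimate recalls the feedback scheme of Schalkwijk and Kailath (1966), and it yields a discrete, one-sided form of the identity of Guo et al. (2005).

## 3 Model

### 3.1 Problem Setup

Index the $n=KN$ observations by $i$. Observation $i$ has attributes $V_i=(\mathbf Z_i,\mathbf X_i)$, consisting of offer design features and customer covariates. It also has a treatment indicator $W_i$, an outcome $Y_i$, and a score $\tilde\tau_i$. The target is the conditional incrementality function $\tau(\mathbf Z,\mathbf X)=\mathbb E[Y(\mathbf Z)-Y(\mathbf 0)\mid\mathbf X]$.

Let $\mathcal H$ be a class of maps from attributes to $\mathbb R^r$, and let $\mathcal F$ be a class of maps from $\mathbb R^r$ to $\mathbb R$. For a fixed model $g=f\circ\mathbf h$, define

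$$
\widehat R(g)=\frac1n\sum_{i=1}^n\big(g(V_i)-\tilde\tau_i\big)^2,\qquad
\mathrm{Error}(g)=\frac1n\sum_{i=1}^n\mathbb E\big(g(V_i)-\tau(V_i)\big)^2 .
$$

The estimator $\widehat g=\widehat f\circ\widehat{\mathbf h}$ is any minimizer of $\widehat R$, and $\mathrm{Error}(\widehat f,\widehat{\mathbf h})$ is the function $\mathrm{Error}$ evaluated at $\widehat g$. As usual, suprema over the classes are taken to be measurable. All norms are Euclidean.

**Assumption 1 (Unbiased Scores)** *For every $i$, $\mathbb E[\tilde\tau_i\mid V_i]=\tau(V_i)$.*

DR scores have this property under the identification conditions of Huang et al. (2025). Appendix A gives the short verification, which also recovers their identification result (their Theorem 1).

**Assumption 2 (Model Classes)** *There are constants $L,B>0$ such that:*

1. *every $f\in\mathcal F$ is $L$-Lipschitz;*
2. *$(f\circ\mathbf h(V_i)-\tilde\tau_i)^2\le B$ for all $f$, $\mathbf h$, $i$ and all possible data;*
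3. *$\tau=f^\star\circ\mathbf h^\star$ for some $f^\star\in\mathcal F$ and $\mathbf h^\star\in\mathcal H$.*

These are the regularity and specification conditions of the original theorem.

**Assumption 3 (Sampling)** *The pairs $(V_i,\tilde\tau_i)$ are partitioned into $M$ fixed, mutually independent blocks of size $s=n/M$.*

The blocks need not be identically distributed. The case $s=1$ is the one used in the original proof. It covers independently drawn offer–customer pairs, as well as fixed designs tested on independent customers. The case $s=N$ requires only that the experiments be independent of each other.

**Definition 1 (Gaussian Complexity)** *For a nonempty subset $A$ of a Euclidean space, let $w(A)=\mathbb E\sup_{a\in A}\langle G,a\rangle$, where $G$ is a standard Gaussian vector. Set*

$$
\mathfrak G(\mathcal H)=\frac1n\,\mathbb E\,w\big(\{(\mathbf h(V_i))_{i\le n}:\mathbf h\in\mathcal H\}\big),\qquad
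\overline{\mathfrak G}(\mathcal F)=\frac1n\sup_{a_1,\dots,a_n}w\big(\{(f(a_i))_{i\le n}:f\in\mathcal F\}\big),
$$

*where the $a_i$ range over the values taken by members of $\mathcal H$.*

Letting the $a_i$ range over all of $\mathbb R^r$ can only enlarge $\overline{\mathfrak G}(\mathcal F)$, so our upper bounds hold under that convention too.

### 3.2 Theoretical Guarantees

**Theorem 1 (Prediction Error Bound)** *Let Assumptions 1 to 3 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\mathrm{Error}(\widehat f,\widehat{\mathbf h})\le 56\sqrt{sB}\,\log_2(M)\left[2L\,\mathfrak G(\mathcal H)+\overline{\mathfrak G}(\mathcal F)\right]+B\sqrt{\frac{2\log(2/\delta)}{M}} . \tag{2}
$$

*In particular, for independent observations ($s=1$, $M=KN$), inequality (1) holds with*

$$
C_1=0,\qquad C_2=\frac{112L\sqrt B}{\log 2},\qquad C_3=\frac{56\sqrt B}{\log 2},\qquad C_4=\sqrt2\,B .
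$$

Appendix B contains the proof. The constants do not depend on the representation dimension $r$.

### 3.3 Dependence Within Experiments

Observations in one experiment may be dependent for two reasons. The first is that they may share a randomly drawn design. The error then averages over designs that may never have been tested, and adding customers to the tested designs need not reduce it.

**Proposition 1 (Shared Random Designs)** *There are classes $\mathcal F,\mathcal H$ and two data-generating processes, satisfying Assumptions 1 to 3 with $L=B=1$ and $s=N$, for which the following holds. Fix $K$, any constants $C_1,\dots,C_4$, and any rule for choosing a minimizer, and let $\delta=2^{-K-2}$. For every sufficiently large $N$, under at least one of the two processes, inequality (1) fails with probability greater than $\delta$.*

The example meets all the stated hypotheses of Theorem App-1, so that theorem needs a sampling condition such as the independence its proof uses. For independent experiments with shared random designs, (2) holds with $M=K$ and $s=N$.

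The second source of dependence is cross-fitting of the scores. With known propensities and a fixed number of folds, it changes only the constants.

**Corollary 1 (Cross-Fitted Scores)** *Suppose that the triples $(V_i,W_i,Y_i)$ are independent and satisfy the identification conditions in Appendix A. Split them into $J$ fixed folds of size $n/J\ge2$. Compute each DR score with the true propensity and with outcome models fitted on the other folds. If Assumption 2 holds, then with probability at least $1-\delta$,*

$$
\mathrm{Error}(\widehat f,\widehat{\mathbf h})\le 56J\sqrt B\,\log_2(n)\left[2L\,\mathfrak G(\mathcal H)+\overline{\mathfrak G}(\mathcal F)\right]+B\sqrt{\frac{2J\log(J/\delta)}{n}} .
$$

Both results are proved in Appendix C. Neither is needed for Theorem 1.

## 4 Conclusion and Future Directions

For independent observations, the error bound of Huang et al. (2025) follows from symmetrization, McDiarmid's inequality, and three elementary lemmas. Because the last lemma allows an arbitrary Lipschitz map, it handles the loss function and dependence within blocks without further tools.

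Two limitations remain. The results concern exact minimizers of the empirical loss, and they do not cover designs chosen adaptively from earlier outcomes. Adaptive designs would call for a sequential replacement for the symmetrization step.

## Appendix A Identification and the DR Score

The identification conditions of Huang et al. (2025) are overlap, unconfoundedness, no interference, ignorability of unobserved design features, and stability. Drop the index $i$, and write $e=\mathbb P(W=1\mid V)$ and $\mu_w=\mathbb E[Y\mid W=w,V]$.

The first three conditions give $0<e<1$ and $\mu_w=\mathbb E[Y(W=w)\mid V]$. The last two state that these conditional means equal $\mathbb E[Y(\mathbf Z)\mid\mathbf X]$ for $w=1$ and $\mathbb E[Y(\mathbf 0)\mid\mathbf X]$ for $w=0$. Hence $\mu_1-\mu_0=\tau(V)$, which is the identification result.

Given fixed outcome models $\widehat\mu_0,\widehat\mu_1$, evaluated at $V$, the DR score is

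$$
\tilde\tau=\widehat\mu_1-\widehat\mu_0+\frac{W(Y-\widehat\mu_1)}{e}-\frac{(1-W)(Y-\widehat\mu_0)}{1-e}.
$$

Given $V$, the two fractions have means $\mu_1-\widehat\mu_1$ and $\mu_0-\widehat\mu_0$. Therefore $\mathbb E[\tilde\tau\mid V]=\mu_1-\mu_0=\tau(V)$. ■

## Appendix B Proof of the Prediction Error Bound

### Appendix B.1 Denoising a Composite Model

All finite sets below are nonempty, and $G$ is a standard Gaussian vector of the appropriate dimension. For a finite set $A$, let $\Pi_A(y)$ be the point of $A$ nearest to $y$, with ties broken in a fixed order.

**Lemma 1 (Nearest Point)** *For every point $x$ and every $\sigma>0$,*

$$
\mathbb E\|\Pi_A(x+\sigma G)-x\|^2\le \operatorname{dist}(x,A)^2+2\sigma\,w(A).
$$

*Proof.* Put $a=\Pi_A(x)$ and $\widehat a=\Pi_A(x+\sigma G)$. Expanding $\|\widehat a-x-\sigma G\|^2\le\|a-x-\sigma G\|^2$ gives

$$
\|\widehat a-x\|^2\le\|a-x\|^2+2\sigma\langle G,\widehat a-a\rangle .
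$$

Take expectations, using $\mathbb E\langle G,\widehat a\rangle\le w(A)$ and $\mathbb E\langle G,a\rangle=0$. ■

Call a finite set $T$ **$\Gamma$-denoisable**, for $\Gamma\ge0$, if $\operatorname{diam}(T)^2\le2\Gamma^2$ and there is a measurable map $\rho$ from the ambient space to $T$ such that

$$
\mathbb E\|\rho(t+\sigma G)-t\|^2\le\sigma\Gamma\qquad\text{for all }t\in T\text{ and }\sigma>0 .
$$

**Lemma 2 (Composition)** *Let $A$ be a finite subset of a Euclidean space, and let $U$ be a finite family of 1-Lipschitz maps $A\to\mathbb R^n$. Write $U(a)=\{u(a):u\in U\}$ and $\overline w=\max_{a\in A}w(U(a))$. Then*

$$
T=\{(a,u(a)):a\in A,\ u\in U\}
$$

*is $\Gamma$-denoisable with $\Gamma=4w(A)+2\overline w$.*

*Proof.* Define $\rho(y,y')=(\widehat a,\Pi_{U(\widehat a)}(y'))\in T$, where $\widehat a=\Pi_A(y)$. Let $(y,y')=(a,u(a))+\sigma G$. By Lemma 1, the first component has mean squared error $\mathbb E\|\widehat a-a\|^2\le2\sigma w(A)$.

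The noise in $y'$ is independent of $\widehat a$, and $\operatorname{dist}(u(a),U(\widehat a))\le\|u(a)-u(\widehat a)\|\le\|a-\widehat a\|$. Applying Lemma 1 conditionally on $\widehat a$, the second component has mean squared error at most $2\sigma w(A)+2\sigma\overline w$. The two bounds sum to $\sigma\Gamma$.

For the diameter, any two points $x,x'$ of a set $S$ satisfy

$$
w(S)\ge\mathbb E\max\{\langle G,x\rangle,\langle G,x'\rangle\}=\|x-x'\|/\sqrt{2\pi}.
$$

The distance between $(a,u(a))$ and $(a',u'(a'))$ is therefore at most

$$
2\|a-a'\|+\|u(a)-u'(a)\|\le\sqrt{2\pi}\,\big(2w(A)+\overline w\big)=\sqrt{\pi/2}\;\Gamma\le\sqrt2\,\Gamma .\qquad■
$$

### Appendix B.2 From Denoising to Random Signs

**Lemma 3 (Fitting Random Signs)** *Let $T$ be $\Gamma$-denoisable, let $\varphi:T\to\mathbb R^M$ be 1-Lipschitz with $M\ge2$, and let $\varepsilon$ be uniform on $\{-1,1\}^M$. Then*

$$
\mathbb E\max_{t\in T}\langle\varepsilon,\varphi(t)\rangle\le7\,\Gamma\log_2M .
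$$

*Proof.* If $\Gamma=0$, then $T$ is a single point and the claim is trivial. Otherwise let $t^*=t^*(\varepsilon)$ attain the maximum, fix $t_0\in T$, and put $\sigma_j=2^{1-j}\Gamma$. Take standard Gaussian vectors $G_1,G_2,\dots$, independent of each other and of $\varepsilon$. For $j\ge1$ define

$$
\xi_j=t^*+\sigma_jG_j,\qquad t_j=\rho(\xi_j),\qquad d_j=\varphi(t_j)-\varphi(t_{j-1}).
$$

Then

$$
\mathbb E\|t_j-t^*\|^2\le\sigma_j\Gamma\qquad(j\ge0). \tag{App-1}
$$

For $j=0$ this is the diameter bound, and for $j\ge1$ it is the denoising bound applied given $\varepsilon$. It follows that $\mathbb E\|d_j\|^2\le2(\sigma_j+\sigma_{j-1})\Gamma=6\sigma_j\Gamma$.

We show that each increment satisfies $\mathbb E\langle\varepsilon,d_j\rangle\le5\Gamma$. Let $p_k$ be the density of $\sigma_kG_k$, and set

$$
\Lambda_j=\prod_{k=1}^j\frac{p_k(\xi_k-t_{k-1})}{p_k(\xi_k-t^*)} .
$$

The denominator is the density of $(\xi_1,\dots,\xi_j)$ given $\varepsilon$. The numerator is also a probability density: it describes the chain that starts at $t_0$, draws $\xi_k$ around $t_{k-1}$, and sets $t_k=\rho(\xi_k)$. This chain does not involve $\varepsilon$. Thus, after reweighting by $\Lambda_j$, the vector $\varepsilon$ is still uniform and is independent of $d_j$. Since $\cosh x\le \exp(x^2/2)$,

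$$
\mathbb E\left[\Lambda_j\exp\left(\frac{\langle\varepsilon,d_j\rangle}{\sigma_j}-\frac{\|d_j\|^2}{2\sigma_j^2}\right)\right]\le1. \tag{App-2}
$$

Next, $G_k$ is independent of $(t^*,t_{k-1})$. Using (App-1) and $\sigma_{k-1}=2\sigma_k$,

$$
-\mathbb E\log\Lambda_j
=\sum_{k=1}^j\frac{\mathbb E\|t^*-t_{k-1}+\sigma_kG_k\|^2-\mathbb E\|\sigma_kG_k\|^2}{2\sigma_k^2}
=\sum_{k=1}^j\frac{\mathbb E\|t^*-t_{k-1}\|^2}{2\sigma_k^2}
\le\sum_{k=1}^j\frac{\Gamma}{\sigma_k}\le\frac{2\Gamma}{\sigma_j}.
$$

By Jensen's inequality, the logarithm of the integrand in (App-2) has mean at most zero. Hence

$$
\mathbb E\langle\varepsilon,d_j\rangle\le\frac{\mathbb E\|d_j\|^2}{2\sigma_j}-\sigma_j\,\mathbb E\log\Lambda_j\le3\Gamma+2\Gamma=5\Gamma .
$$

Finally, let $m=\lfloor\log_2M\rfloor\ge1$ and write

$$
\varphi(t^*)=\varphi(t_0)+\sum_{j=1}^md_j+\big(\varphi(t^*)-\varphi(t_m)\big).
$$

Take the inner product with $\varepsilon$, and then expectations. The first term contributes zero, and the sum contributes at most $5m\Gamma$. By Cauchy–Schwarz and (App-1), the last term contributes at most $\sqrt{M\sigma_m\Gamma}\le2\Gamma$. The total is at most $(5m+2)\Gamma\le7\Gamma\log_2M$. ■

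### Appendix B.3 Proof for Theorem 1

We use the following inequality of McDiarmid (1989). If $\Delta$ is a function of $M$ independent random elements, and changing any one of them changes $\Delta$ by at most $c$, then $\Delta\le\mathbb E\Delta+c\sqrt{M\log(1/\delta)/2}$ with probability at least $1-\delta$.

Replacing $\mathbf h$ by $L\mathbf h$ and $f$ by $f(\cdot/L)$ multiplies $\mathfrak G(\mathcal H)$ by $L$ and changes neither the models nor $\overline{\mathfrak G}(\mathcal F)$. We may therefore assume $L=1$.

**Step 1: Reduction to random signs.** Put $R(g)=\mathbb E\widehat R(g)$. In the identity

$$
(g-\tilde\tau)^2-(\tau-\tilde\tau)^2=(g-\tau)^2+2(g-\tau)(\tau-\tilde\tau),
$$

the last term has mean zero by Assumption 1. So $\mathrm{Error}(g)=R(g)-R(\tau)\le B$. This proves (2) when $M=1$, since $2\log 2>1$. Assume from now on that $M\ge2$.

Because $\tau$ belongs to the model class, $\widehat R(\widehat g)\le\widehat R(\tau)$. Hence

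$$
\mathrm{Error}(\widehat g)\le\Delta:=\sup_g\left[\mathrm{Error}(g)-\widehat R(g)+\widehat R(\tau)\right].
$$

Let $\ell_b(g)$ be the sum of $(g(V_i)-\tilde\tau_i)^2$ over block $b$, and let $\ell_b'(g)$ be the same sum for an independent copy of the data. Swapping a block with its copy preserves the joint law. Thus, for independent uniform signs $\varepsilon_b$,

$$
\mathbb E\Delta=\mathbb E\sup_g\big[R(g)-\widehat R(g)\big]
\le\frac1n\,\mathbb E\sup_g\sum_{b=1}^M\varepsilon_b\big(\ell'_b(g)-\ell_b(g)\big)
\le\frac2n\,\mathbb E\sup_g\sum_{b=1}^M\varepsilon_b\,\ell_b(g). \tag{App-3}
$$

**Step 2: Denoising.** Fix the data. There are only $2^M$ sign vectors, so finite subclasses of $\mathcal F$ and $\mathcal H$ approximate the last supremum arbitrarily well for all of them at once. Passing to subclasses cannot increase the complexities, so we may treat both classes as finite.

Let $A=\{(\mathbf h(V_i))_{i\le n}:\mathbf h\in\mathcal H\}$, and let $U$ consist of the 1-Lipschitz maps $(a_i)_{i\le n}\mapsto(f(a_i))_{i\le n}$ for $f\in\mathcal F$. By Lemma 2, the set

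$$
T=\Big\{\big((\mathbf h(V_i))_{i\le n},\,(f\circ\mathbf h(V_i))_{i\le n}\big):f\in\mathcal F,\ \mathbf h\in\mathcal H\Big\}
$$

is $\Gamma$-denoisable with $\Gamma\le4w(A)+2n\overline{\mathfrak G}(\mathcal F)$.

By Assumption 2, the losses of two models $g,g'$ at observation $i$ differ by at most $2\sqrt B\,|g(V_i)-g'(V_i)|$. Cauchy–Schwarz within each block gives

$$
\sum_{b=1}^M\big(\ell_b(g)-\ell_b(g')\big)^2\le4sB\sum_{i=1}^n\big(g(V_i)-g'(V_i)\big)^2 .
$$

So $\varphi=(\ell_1,\dots,\ell_M)/(2\sqrt{sB})$ is a well-defined 1-Lipschitz map on $T$. Apply Lemma 3, average over the data, and substitute in (App-3):

$$
\mathbb E\Delta\le\frac2n\cdot2\sqrt{sB}\cdot7\log_2(M)\cdot n\left[4\mathfrak G(\mathcal H)+2\overline{\mathfrak G}(\mathcal F)\right].
$$

**Step 3: Concentration.** Changing one block changes each of $\widehat R(g)$ and $\widehat R(\tau)$ by at most $B/M$, and so changes $\Delta$ by at most $2B/M$. Apply McDiarmid's inequality and restore $L$. With probability at least $1-\delta$,

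$$
\Delta\le56\sqrt{sB}\,\log_2(M)\left[2L\,\mathfrak G(\mathcal H)+\overline{\mathfrak G}(\mathcal F)\right]+B\sqrt{\frac{2\log(1/\delta)}M}. \tag{App-4}
$$

Since $\mathrm{Error}(\widehat g)\le\Delta$, this implies (2). ■

## Appendix C Proofs for Dependent Observations

### Appendix C.1 Proof for Proposition 1

Let the $K$ designs be independent and uniform on $\{1,2\}$, with no customer covariates. Let $\mathcal H$ contain only the identity. Let $\mathcal F=\{f_0,f_1\}$, where $f_0=0$ and $f_1(z)=\min\{1,|z-1|\}$. In process $\theta\in\{0,1\}$, assign treatment by fair coins and set $Y=Wf_\theta(Z)$. Then $\tau=f_\theta$, and the DR score built from the true outcome models is exactly $f_\theta(Z)$. Assumptions 1 to 3 hold with $L=B=1$ and $s=N$.

We have $\mathfrak G(\mathcal H)=0$ and $\overline{\mathfrak G}(\mathcal F)\le n^{-1/2}$. For fixed $K$ and $\delta$, the right side of (1) therefore tends to zero as $N\to\infty$.

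With probability $2^{-K}$, every design equals 1. Conditional on this event, the data have the same law under both processes. So under at least one process, the rule selects the wrong function with conditional probability at least $1/2$. The wrong function has error $1/2$. For large $N$, inequality (1) thus fails with probability at least $2^{-K-1}>\delta$. ■

### Appendix C.2 Proof for Corollary 1

Define $\Delta_j$ as in Appendix B.3, using only the observations in fold $j$. Both $\mathrm{Error}$ and $\widehat R$ are averages of their versions on the folds, so $\mathrm{Error}(\widehat g)\le J^{-1}\sum_j\Delta_j$.

Condition on the data outside fold $j$ and on the outcome models fitted to those data. The pairs $(V_i,\tilde\tau_i)$ in fold $j$ are then independent, the laws of the $V_i$ are unchanged, and the scores are unbiased by Appendix A. Hence (App-4) applies to $\Delta_j$ with $s=1$, $M=n/J$, and failure probability $\delta/J$.

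By Jensen's inequality, deleting coordinates cannot increase $w$. The normalized complexities of a fold are therefore at most $J$ times those of the full sample. A union bound over the $J$ folds completes the proof. ■
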